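\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{\bf Keyed C-MinHash:\\ Almost Every Permutation Generates an\\ Approximately Min-Wise Independent Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Minwise hashing (MinHash) draws a fresh random permutation of the $D$ features for each of its $K$ hashes. C-MinHash-$(\pi,\pi)$ \citep{LL21b} stores a single permutation $\pi$ and applies it twice, with a circulant shift in between. Its analysis averages over $\pi$. A deployed table, however, is drawn once and must then serve all data, including data that depend on it.

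\vspace{0.1in}

\noindent We prove that one table suffices in this stronger sense when each hash has its own random shifts. For a $1-o(1)$ fraction of the permutations $\pi$ of $\Z_D$, the $D^3$ maps $x\mapsto\pi(\pi(x+a)+b)+c$ are approximately min-wise independent. Simultaneously for \textbf{every} set $A$, each element of $A$ is the minimum with probability $(1\pm\varepsilon)/|A|$, where $\varepsilon$ is the smaller of $O(\sqrt{|A|/D}\,\log^3D)$ and $\exp(-\Omega(\log^{1/3}D))$. Both applications of $\pi$ are needed: for large $D$ and every $\pi$, the maps $x\mapsto\pi(x+a)+b$ have constant relative error on some dense set. For each fixed $\delta\in(0,1]$, a variant with one permutation of length at most $D^\delta$ has polynomially small error on all sets, with $O(\log D)$ random bits per hash and a constant number of lookups and field operations. The tables are random rather than explicit, and the bounds are asymptotic in $D$.
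\end{abstract}

\section{Background}

Let $\bm v,\bm w\in\{0,1\}^D$ be non-zero data vectors with supports $A_{\bm v}$ and $A_{\bm w}$. Their Jaccard similarity is
\begin{align}
J(\bm v,\bm w)\triangleq\frac{|A_{\bm v}\cap A_{\bm w}|}{f},\qquad\text{where } f\triangleq|A_{\bm v}\cup A_{\bm w}|.
\end{align}
MinHash \citep{Broder97,BCFM} permutes the features at random and records the first non-zero position of each vector. Each of the $f$ elements of the union is equally likely to come first, so the two hashes agree with probability $J$. This property is called min-wise independence. Together with independence across the $K$ hashes, it underlies the standard guarantees for similarity estimation and near neighbor search. Obtaining it from $K$ stored permutations takes $KD$ words.

\vspace{0.1in}

\citet{LL21a} replaced the $K$ permutations by two: one shuffles the data, and circulant shifts of the other produce the hashes. \citet{LL21b} then let one permutation $\pi$ play both roles. They gave an expression for the mean of the resulting estimator and found no loss of accuracy in experiments. These analyses fix a data pair and average over the table. They do not say what a particular table does on all the data that it will meet.

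\vspace{0.1in}

In this paper we ask whether one \emph{fixed} permutation can stand in for all the permutations of MinHash, on all data at once. The obstacle is dependence between the data and the table. It is already present in C-MinHash-$(\pi,\pi)$, where the second application of $\pi$ receives data shuffled by $\pi$ itself. We allow arbitrary dependence. A dense vector can then encode about one bit of information per table entry.

\vspace{0.1in}

We show that the answer is yes, up to a vanishing relative error, for almost every $\pi$. We keep the two applications of $\pi$, and give each hash three independent random shifts in place of the consecutive shifts $1,\dots,K$. We call this scheme keyed C-MinHash. We also show that one application of $\pi$, with shifts before and after, is enough for sparse sets and always fails on some dense set.

\section{Review of C-MinHash and Min-Wise Independence}

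We identify the features with $\Z_D=\{0,\dots,D-1\}$. Sums are taken modulo $D$, and values are compared as integers in this range. In this notation, the $k$-th hash of C-MinHash-$(\sigma,\pi)$ is
\begin{align}
h_k(\bm v)=\min_{x\in A_{\bm v}}\pi(\sigma(x)-k),\qquad k=1,\dots,K.
\end{align}
For independent uniform $\sigma$ and $\pi$, the collision estimator is unbiased. Its variance is smaller than that of MinHash when $1<K\le D$ and $0<J<1$ \citep{LL21a}; see also \citet{KHW26}. C-MinHash-$(\pi,\pi)$ is the case $\sigma=\pi$.

\begin{definition}[\citealp{BCFM}]
Let $\mathcal F$ be a family of maps from $\Z_D$ to an ordered set, indexed by a uniformly random key. For a non-empty $A\subseteq\Z_D$, its \textbf{relative error} on $A$ is
\[
\err(\mathcal F,A)\triangleq\max_{x\in A}\Big|\,|A|\cdot P_{g\in\mathcal F}\big[g(x)<g(y)\text{ for all }y\in A\setminus\{x\}\big]-1\Big|.
\]
The family is \textbf{$\varepsilon$-min-wise independent} if $\err(\mathcal F,A)\le\varepsilon$ for every non-empty $A$.
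\end{definition}

\begin{theorem}[\citealp{BCFM}]\label{thm:bcfm}
An exactly min-wise independent family of permutations has at least $e^{D-o(D)}$ members. There are $\varepsilon$-min-wise independent families of $O(D^2/\varepsilon^2)$ permutations.
\end{theorem}

The small families in Theorem~\ref{thm:bcfm} consist of independently drawn permutations, all of which must be stored. The same paper shows that the linear maps $x\mapsto ax+b$ modulo a prime have unbounded relative error.

Explicit families have been studied ever since. \citet{Indyk01} showed that $O(\log(1/\varepsilon))$-wise independence suffices, and \citet{PT16} showed that this degree is needed in general. \citet{Wang26} and \citet{CHLW26} treat the extension to the smallest $k$ values. Generators for combinatorial rectangles give keys of $O(\log D\log\log D)$ bits for polynomially small error \citep{SSZZ00,GY20}. \citet{CHL25} reach $O(\log D)$ bits with almost polynomially small error. Twisted tabulation \citep{DT14} runs in constant time, but each independent hash needs its own tables. Table~\ref{tab} compares these guarantees with ours.

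\begin{table}[h]
\centering\small
\caption{Min-wise independence on all subsets of $\Z_D$. Here $\delta\in(0,1]$ is fixed. A shared table is drawn once, and the guarantee holds conditionally on it.}
\label{tab}
\vspace{0.05in}
\begin{tabular}{llll}
\toprule
 & Shared table & Random bits per hash & Relative error\\
\midrule
\citet{BCFM} & $O(D^2/\varepsilon^2)$ permutations & $O(\log(D/\varepsilon))$ & $\varepsilon$\\
\citet{Indyk01} & none & $O(\log(1/\varepsilon)\log(D/\varepsilon))$ & $\varepsilon$\\
\citet{CHL25} & none & $O(\log D)$ & $2^{-\Theta(\log D/\log\log D)}$\\
\citet{DT14} & none & $\tilde O(D^\delta)$ & $\tilde O(D^{-\delta})$\\
\midrule
Theorem~\ref{thm:main} (two lookups) & one permutation & $3\log_2D$ & $\exp(-\Omega(\log^{1/3}D))$\\
Theorem~\ref{thm:short} ($O(1)$ lookups) & one, of length $\le D^\delta$ & $O(\log D)$ & $O(D^{-\delta/18})$\\
\bottomrule
\end{tabular}
\end{table}

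\section{Keyed C-MinHash: One Fixed Permutation for All Data}

For a permutation $\pi$ of $\Z_D$, define the families
\begin{align}
\mathcal F_1(\pi)&\triangleq\{x\mapsto\pi(x+a)+b\ :\ a,b\in\Z_D\},\\
\mathcal F_2(\pi)&\triangleq\{x\mapsto\pi(\pi(x+a)+b)+c\ :\ a,b,c\in\Z_D\}.
\end{align}
C-MinHash-$(\pi,\pi)$ uses the members of $\mathcal F_2(\pi)$ with keys $(0,-k,0)$. Algorithm~\ref{alg} uses $K$ random members, and stores $D+3K$ words.

\begin{algorithm}[h]
\textbf{Input:} Data vector $\bm v\in\{0,1\}^D$, a fixed permutation $\pi$, independent uniform keys $(a_k,b_k,c_k)\in\Z_D^3$

\vspace{0.05in}
\textbf{Output:} Hash values $h_1(\bm v),\dots,h_K(\bm v)$

\vspace{0.05in}
For $k=1$ to $K$

\vspace{0.05in}
\hspace{0.2in}$h_k(\bm v)\leftarrow\min_{x\in A_{\bm v}}\big[\pi(\pi(x+a_k)+b_k)+c_k \bmod D\big]$

\vspace{0.05in}
End For
\caption{Keyed C-MinHash}
\label{alg}
\end{algorithm}

Our main result is the following.

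\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $D$. With probability at least $1-\exp(-\frac15\ln^{2/3}D)$, a uniformly random $\pi$ satisfies
\[
\err(\mathcal F_2(\pi),A)\le\varepsilon(|A|)\quad\text{for all non-empty }A\subseteq\Z_D,
\]
where
\[
\varepsilon(f)\triangleq\min\Big\{C\sqrt{f/D}\,\ln^3D,\ \ \exp\big(-\tfrac1{100}\ln^{1/3}D\big)\Big\}.
\]
\end{theorem}

The next theorem explains the role of the self-composition.

\begin{theorem}\label{thm:one}
For all sufficiently large $D$:
\begin{enumerate}
\item[(i)] With probability $1-O(1/D)$, a uniformly random $\pi$ satisfies $\err(\mathcal F_1(\pi),A)\le C\sqrt{|A|/D}\,\ln^3D$ for all non-empty $A$.
\item[(ii)] For every $\pi$, there is a set $A$ with $|A|\ge D/3$ and $\err(\mathcal F_1(\pi),A)>1/200$.
\end{enumerate}
\end{theorem}

Part (i) covers all sets of a given size. It therefore survives any initial permutation $\sigma$ of the data, whether $\sigma$ is the identity, $\pi$ itself, or any other function of $\pi$. Once the shifts are random, the initial permutation is unnecessary when $|A|=o(D/\ln^6D)$. By part (ii), no fixed initial permutation helps on all dense sets. By Theorem~\ref{thm:main}, a randomly shifted copy of $\pi$ does.

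\vspace{0.1in}

The proofs are in Appendices~\ref{app:pre}--\ref{app:main}. The probability that $x$ is the minimum is proportional to the average \emph{gap} between the hash value of $x$ and the nearest hash value of $A$ below it, cyclically. There are three steps.
\begin{itemize}
\item \textbf{Sparse sets.} For a typical table, changing a few entries changes the truncated gap for few keys. The average truncated gap then concentrates well enough for a union bound over all sparse sets.
\item \textbf{Long gaps.} A relative error bound is sensitive to very rare keys with very long gaps. Many such keys would create a large region of $\Z_D^2$ that has a short description and misses the graph of $\pi$. A typical table has no such region.
\item \textbf{Dense sets.} There are $2^D$ sets, too many for the first step. We expand the gap distribution into polynomials of low degree in the indicator of $A$. Each polynomial is an average of its restrictions to a small random subset of the features, and we take the union bound inside that subset. The second application of $\pi$ is what keeps the restricted polynomials concentrated.
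\end{itemize}

The maps in $\mathcal F_1$ and $\mathcal F_2$ are the cipher of \citet{EM97} and its two-round, single-permutation version \citep{CLLSS14}, over $\Z_D$. The first step is close in spirit to security proofs against attackers who hold advice about the permutation \citep{CDG18}. Those bounds need advice much shorter than $D$ bits, which excludes dense sets. The random restriction in the third step is borrowed from the lower bound of \citet{KT00} for locally decodable codes. \citet{BG20} prove related uniform bounds for low-degree polynomials.

\section{Further Guarantees}

\subsection{Jaccard Estimation on All Pairs}

Let $\hat J=\frac1K\sum_{k=1}^K\one\{h_k(\bm v)=h_k(\bm w)\}$, with the hashes of Algorithm~\ref{alg}.

\begin{corollary}\label{cor}
Fix any $\pi$ that satisfies the conclusion of Theorem~\ref{thm:main}. All probabilities below are over the keys.
\begin{enumerate}
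\item[(i)] For every pair with union size $f$, and every $K$, the count $K\hat J$ has exactly the law $\mathrm{Binomial}(K,p)$, where $|p-J|\le\varepsilon(f)\min\{J,1-J\}$. In particular,
\[
\E(\hat J-J)^2\le(1+\varepsilon(f))\frac{J(1-J)}K+\varepsilon(f)^2\min\{J,1-J\}^2.
\]
\item[(ii)] Let $1\le f\le D$ and $K\ge\big(f\ln(2eD/f)+\ln(2/\beta)\big)/(2\tau^2)$. With probability at least $1-\beta$, all pairs with union size at most $f$ satisfy $|\hat J-J|\le\varepsilon(f)+\tau$ simultaneously.
\end{enumerate}
\end{corollary}

\begin{proof}
A hash collides exactly when the minimum of the union lies in the intersection. Summing the bound of Theorem~\ref{thm:main} over the intersection, and over the rest of the union, gives the bound on $p$. The keys are independent, so the count is binomial. The estimator depends only on the union and the intersection, for which there are at most $(2eD/f)^f$ choices. Hoeffding's inequality and a union bound give (ii).
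\end{proof}

In (i) the data may be chosen after seeing the table. In (ii) they may be chosen after seeing both the table and the keys.

\subsection{A Shorter Permutation with Polynomially Small Error}

For very large $D$, even one table of length $D$ is costly \citep{LL21c}. A shorter table suffices if the hash value is built one digit at a time. Let $q\ge2$ be a power of two, $M=q^{18}\le D$, and $m=\lceil2\log_qD\rceil+1$. Let $\pi$ be a permutation of $\Z_M$. The key consists of independent uniform shifts $a_1,\dots,a_m\in\Z_M$ and independent functions $\varphi_1,\dots,\varphi_m:\Z_D\to\Z_M$, each with uniform $5$-wise independent values. For example, take polynomials of degree at most four over the field with $2^{\lceil\log_2D\rceil}$ elements, and keep $\log_2M$ output bits. The family $\mathcal F_*(\pi)$ consists of the maps
\begin{align}
x\mapsto\Big(\big\lfloor q\,\pi(\varphi_j(x)+a_j)/M\big\rfloor\Big)_{j=1}^m,
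\end{align}
whose values are compared lexicographically.

\begin{theorem}\label{thm:short}
Fix $\delta\in(0,1]$, let $D$ be sufficiently large, and let $q$ be the largest power of two with $M=q^{18}\le D^\delta$. With probability at least $1-1/M$ over a uniform $\pi$, the family $\mathcal F_*(\pi)$ is $O_\delta(D^{-\delta/18})$-min-wise independent. A key has $O(\delta^{-1}\log D)$ bits, and an evaluation takes $O(1/\delta)$ lookups and field operations.
\end{theorem}

The proof, in Appendix~\ref{app:short}, is much simpler than that of Theorem~\ref{thm:main}. Limited independence handles the candidate set while it is large, so the table matters only for sets far smaller than itself. Shrinking a set digit by digit is a standard device, used for instance by \citet{CRSW13}. Trading random bits for a fixed table goes back at least to \citet{NW94}.

\section{Conclusion}

\citet{LL21b} proposed that one permutation, applied twice, can replace the $K$ permutations of MinHash. We have proved a worst-case form of this for the variant with three random shifts per hash. Almost every table generates an approximately min-wise independent family, on all sets at once. No table does so with a single lookup between two shifts.

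\vspace{0.1in}

\noindent Our theorems do not cover the consecutive shifts of the original algorithm. They do not give an explicit table, or an efficient test that a table is good. The constants are not optimized, and the bounds are not numerically useful at practical dimensions. We do not know whether $\mathcal F_2(\pi)$ itself has polynomially small error on dense sets.

\newpage
\appendix

\section{Preliminaries for the Proofs}\label{app:pre}

Throughout, $D$ is large, $L=\ln D$, and $C$ denotes absolute constants that may change from line to line. Intervals of $\Z_D$ are cyclic. A \emph{cell} is an element of $\Z_D^2$, and the \emph{graph} of $\pi$ is the set of cells $(v,\pi(v))$. We write $d(\pi,\pi')$ for the number of positions where two permutations differ.

Both $\mathcal F_1$ and $\mathcal F_2$ are invariant under shifts of the input. It therefore suffices to treat the element $x=0$, in all sets $A\ni0$. Write $f=|A|$. For a permutation $g$, define the gap
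\[
G(g)=\min\{i\ge1:\ g^{-1}(g(0)-i)\in A\}\in\{1,\dots,D\}.
\]
Exactly $G(g)$ of the $D$ output shifts of $g$ make $0$ the minimum of $A$. Let $G_a$ be the gap of $y\mapsto\pi(y+a)$, and let $G_{a,b}$ be the gap of $g_{a,b}(y)=\pi(\pi(y+a)+b)$. The errors that we must bound are
\begin{align}\label{eq:gap}
\Big|\frac fD\,\E_a G_a-1\Big|\quad\text{for }\mathcal F_1,\qquad\qquad\Big|\frac fD\,\E_{a,b}G_{a,b}-1\Big|\quad\text{for }\mathcal F_2.
\end{align}

The first lemma is the concentration inequality of \citet{Maurey79}, combined with the usual Lipschitz extension.

\begin{lemma}\label{lem:conc}
Let $F_1,\dots,F_N$ and $\eta\ge0$ be functions of $\pi$. Suppose that for all $i,\pi,\pi'$,
\[
|F_i(\pi)-F_i(\pi')|\le\eta(\pi)+\eta(\pi')+\Lambda\,d(\pi,\pi').
\]
For uniform $\pi$, with probability at least $1-\beta$,
\[
\max_i|F_i-\E F_i|\le\eta(\pi)+\E\eta+\Lambda\sqrt{8D\ln(2N/\beta)}.
\]
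Also, $\E\max_i|F_i-\E F_i|\le2\E\eta+\Lambda\sqrt{8D\ln(2N)}$.
\end{lemma}

\begin{proof}
Put $\tilde F_i(\pi)=\min_{\pi'}[F_i(\pi')+\eta(\pi')+\Lambda d(\pi,\pi')]$. This function is $\Lambda$-Lipschitz, and $|\tilde F_i-F_i|\le\eta$. Expose $\pi(0),\pi(1),\dots$ in order. Two possible outcomes of a step can be coupled by one transposition, so the martingale differences of $\tilde F_i$ are at most $2\Lambda$ in absolute value. Hence $\E e^{\lambda(\tilde F_i-\E\tilde F_i)}\le e^{2\lambda^2\Lambda^2D}$ for all real $\lambda$. The standard sub-Gaussian tail and maximum bounds give both claims.
\end{proof}

For $B\subseteq\Z_D$ and $1\le s\le D$, attach to each $a\in\Z_D$ the rectangle
\[
R_a=(B+a)\times(\pi(a)-\{1,\dots,s\}).
\]
If $B\subseteq A\setminus\{0\}$ and $G_a>s$, then $R_a$ misses the graph of $\pi$. The next lemma says that, with few exceptions, these rectangles overlap little.

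\begin{lemma}\label{lem:crowd}
With probability at least $1-1/D$, the following holds for all non-empty $B$ and all $s$. There is a set $X$ with $|X|\le4|B|L$ such that every cell lies in fewer than
\[
H=\lceil e^4|B|s/D+2L\rceil
\]
of the rectangles $R_a$ with $a\notin X$.
\end{lemma}

\begin{proof}
Start with $X=\emptyset$. While some cell lies in $H$ rectangles with indices outside $X$, add $H$ such indices to $X$. If this lasts $m$ steps, there are cells $(v_i,j_i)$ and disjoint $H$-element sets $X_i\subseteq v_i-B$, for $i\le m$, with $\pi(X_i)\subseteq j_i+\{1,\dots,s\}$.

For fixed cells and sets, this has probability at most $(es/D)^{mH}$, since $D(D-1)\cdots(D-n+1)\ge(D/e)^n$. The probability of lasting $m$ steps is therefore at most
\[
\Big[D^2\Big(\frac{e|B|}H\Big)^H\Big(\frac{es}D\Big)^H\Big]^m\le\big[D^2e^{-2H}\big]^m\le e^{-mH}.
\]
Thus $|X|<(|B|+3)L$ except with probability $D^{-|B|-3}$. Sum over $s$ and $B$.
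\end{proof}

\begin{lemma}\label{lem:empty}
With probability at least $1-1/D$, the following holds for every interval $I$ and all non-empty $B\subseteq\Z_D$ and $U\subseteq\Z_D^2$. Write $W=\pi^{-1}(I)$.
\begin{enumerate}
\item[(i)] If $\bigcup_{(a,b)\in U}(B+a)\times(I-b)$ misses the graph of $\pi$, it has at most $10DL(|B|+|U|)$ cells.
\item[(ii)] If $\bigcup_{(a,b)\in U}(B+a)\times(W-b)$ misses the graph of $\pi$, it has at most $10DL(|B|+|U|)$ cells $(v,j)$ with $v\notin W$ and $j\notin I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that a uniform bijection between two $n$-element sets misses a fixed set $R$ of cells with probability at most $2^{-|R|/n}$. Let $\phi(m)=\frac1m\ln m!$. If row $v$ has $n_v\ge1$ allowed cells, the theorem of \citet{Bregman73} bounds the number of allowed bijections by $\prod_ve^{\phi(n_v)}$. The AM--GM inequality gives $\phi(m-1)\le\ln(m/2)$, so
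\[
\phi(m)-\phi(m-1)=\frac{\ln m-\phi(m-1)}m\ge\frac{\ln2}n\qquad(2\le m\le n).
\]
The probability is thus at most $\prod_ve^{\phi(n_v)-\phi(n)}\le2^{-|R|/n}$.

For (i), apply this to $\pi$. For (ii), condition on the restriction of $\pi^{-1}$ to $I$, and apply it to the remaining uniform bijection from $\Z_D\setminus W$ to $\Z_D\setminus I$. There are at most $\ell D^{2+2\ell}$ triples $(I,B,U)$ with $|B|+|U|=\ell$. The total failure probability is at most $2\sum_{\ell\ge2}\ell D^{2+2\ell}2^{-10L\ell}\le1/D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{lemma}\label{lem:tail1}
Suppose that $\pi$ satisfies the conclusions of Lemmas~\ref{lem:crowd} and~\ref{lem:empty}. For every $A\ni0$ and every integer $s<D$ with $(f-1)s\ge41DL$, at most $CDL^2/s$ values of $a$ have $G_a>s$.
\end{lemma}

\begin{proof}
Choose $B\subseteq A\setminus\{0\}$ of size $k=\lceil41DL/s\rceil$. Take $X$ and $H=O(L)$ from Lemma~\ref{lem:crowd}. Let $N$ be the number of $a\notin X$ with $G_a>s$, and suppose that $N\ge kH$.

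The $N$ rectangles have $ks$ cells each. The sum of $|R_a\cap R_{a'}|$ over their unordered pairs is at most $NksH/2$. Choose $k$ of them uniformly. The expected size of their union is at least
\[
k^2s-(k/N)^2NksH/2\ge k^2s/2.
\]
This union misses the graph, so by Lemma~\ref{lem:empty}(i) it has at most $20kDL$ cells. That contradicts $ks\ge41DL$. Hence the number of $a$ with $G_a>s$ is at most $kH+4kL=O(DL^2/s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(i)]
The case $f=1$ is trivial. Fix $f\ge2$, and let $t=\min\{D,\lceil41DL/(f-1)\rceil\}$, so that $ft/D=O(L)$. For each $A\ni0$ of size $f$, put
\[
F_A(\pi)=\frac1t\,\E_a\min\{G_a,t\}\in[0,1].
\]

\textbf{1) The mean.} For uniform $\pi$, the gaps of the $f$ elements of $A$ are exchangeable and sum to $D$. So $\E_\pi G_a=D/f$. If $t<D$, then $P_\pi[G_a>t]\le e^{-t(f-1)/D}\le D^{-41}$. In either case,
\[
\frac{ft}D\,\E F_A=1-O(D^{-40}).
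\]

\textbf{2) Concentration.} Suppose that $\pi$ and $\pi'$ both satisfy the conclusion of Lemma~\ref{lem:crowd}, and differ on the set $Z$. Use the rectangles with $B=A\setminus\{0\}$ and $s=t$, for which $H=O(L)$. If $a\notin Z$, then $R_a$ is the same for both tables. In that case $\min\{G_a,t\}$ can differ only if $R_a$ contains $(v,\pi(v))$ or $(v,\pi'(v))$ for some $v\in Z$. Therefore at most $(1+2H)|Z|+8fL$ values of $a$ are affected.

It follows that Lemma~\ref{lem:conc} applies with
\[
\Lambda=\frac{1+2H}D,\qquad\eta(\pi)=\frac{4fL}D+\one\{\pi\text{ violates the conclusion of Lemma~\ref{lem:crowd}}\}.
\]
Take $N\le D^f$ and $\beta=D^{-2}$, and sum the failure probabilities over $f$. With probability $1-O(1/D)$, every $A$ satisfies
\[
|F_A-\E F_A|\le C\big(fL/D+L^{3/2}\sqrt{f/D}\big).
\]

\textbf{3) Long gaps.} By Lemma~\ref{lem:tail1},
\[
\E_a(G_a-t)_+=\sum_{s=t}^{D-1}P_a[G_a>s]\le CL^3.
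\]
Together, the three estimates bound the first error in \eqref{eq:gap} by $C(L^{5/2}\sqrt{f/D}+L^3f/D)\le CL^3\sqrt{f/D}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
Fix $\pi$. Let $A$ contain $0$, and each other element independently with probability $1/2$. For each $a$, list the non-zero elements in the order $\pi^{-1}(\pi(a)-i)-a$, $i=1,\dots,D-1$. Call $a$ \emph{loose} if the first member of $A$ in this list is followed by five non-members. Each $a$ is loose with probability $1/32-o(1)$. So with probability at least $1/64-o(1)$, at least $m=\lfloor D/64\rfloor$ values are loose. Fix such an $A$ that also has $f=(1/2+o(1))D$.

For $m$ loose values of $a$, delete from $A$ the first member in the corresponding list. The resulting set $A'$ has at least $f-m\ge D/3$ elements. No gap decreases, and $m$ gaps increase by at least $6$. Suppose that the error on $A$ is at most $1/200$. Then $\E_aG_a\ge1.99-o(1)$ for $A$, so for $A'$,
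\[
\frac{|A'|}D\,\E_aG_a\ge\Big(\frac12-\frac1{64}\Big)\Big(1.99+\frac6{64}\Big)-o(1)>1.009.
\]
Thus the error exceeds $1/200$ on $A$ or on $A'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\alpha=f/D$. For one lookup, Lemma~\ref{lem:tail1} gives a tail of order $1/s$ up to logarithms. This is too heavy for dense sets. We first show that the second lookup improves it to order $1/s^2$.

\begin{lemma}\label{lem:tail2}
With probability $1-O(1/D)$, the following holds for every $A\ni0$ with $\alpha\ge D^{-0.05}$ and every integer $s$ with $L^4/\alpha\le s\le D^{0.9}$:
\[
P_{a,b}[G_{a,b}>2s]\le\frac{CL^3}{\alpha s^2}.
\]
\end{lemma}

\begin{proof}
For an interval $I$, the set $W=\pi^{-1}(I)$ is uniform among sets of its size. Write $\widehat W(\xi)$ for the sum over $W$ of the character of $\Z_D$ with frequency $\xi$. By the inequality of \citet{Hoeffding63} for sampling without replacement, with probability $1-O(1/D)$,
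\begin{align}\label{eq:fourier}
|\widehat W(\xi)|^2\le20|I|L\qquad\text{for all intervals }I\text{ and all }\xi\ne0.
\end{align}
Assume this and the conclusions of Lemmas~\ref{lem:crowd} and~\ref{lem:empty}.

\textbf{1) A pool of empty rectangles.} Fix an interval $I$ of length $s$, and let
\[
\mathcal P=\{(a,b):\ G_{a,b}>2s,\ g_{a,b}(0)\in I+s\},\qquad N=|\mathcal P|.
\]
A key with $G_{a,b}>2s$ belongs to this pool for exactly $s$ of the $D$ intervals. It therefore suffices to prove $N\le CDL^3/(\alpha s)$.

For $(a,b)\in\mathcal P$, the set $g_{a,b}(A)$ misses $I$. Equivalently, $(A+a)\times(W-b)$ misses the graph of $\pi$. Each $b$ occurs in at most $s$ keys of $\mathcal P$, because $a\mapsto g_{a,b}(0)$ is a bijection. Each $a$ occurs in at most $CDL^2/s$ keys. Indeed, $G_{a,b}$ is the one-lookup gap of the set $\pi(A+a)-\pi(a)$ with shift $\pi(a)+b$, so Lemma~\ref{lem:tail1} applies.

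\textbf{2) Overlaps.} Let $\rho(u)=|W\cap(W+u)|$. For any weights $\mu_b\ge0$, Parseval's identity and \eqref{eq:fourier} give
\[
\sum_{b,b'}\mu_b\mu_{b'}\rho(b-b')\le\frac{s^2}D\Big(\sum_b\mu_b\Big)^2+20sL\sum_b\mu_b^2.
\]
Apply this to the whole pool, and then to the keys with each fixed $a$. Summing over ordered pairs of keys $(a,b),(a',b')\in\mathcal P$, we obtain
\begin{align}\label{eq:overlap}
\sum_{\text{all pairs}}\rho(b-b')\le\frac{N^2s^2}D+20s^2LN,\qquad\sum_{\text{pairs with }a=a'}\rho(b-b')\le CsL^2N.
\end{align}

\textbf{3) A short description.} Let $k=\lceil41DL/s\rceil\le f$. Suppose that $N\ge C_0kL^2/\alpha$ for a large constant $C_0$. Independently choose uniform $k$-element subsets $B\subseteq A$ and $U\subseteq\mathcal P$. The rectangles $(B+a)\times(W-b)$ with $(a,b)\in U$ have total size $k^2s$.

For $a\ne a'$, we have $\E|(B+a)\cap(B+a')|\le k^2/f$. By \eqref{eq:overlap}, the expected sum of the pairwise intersections of these rectangles is at most
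\[
\Big(\frac kN\Big)^2\Big[Cks L^2N+\frac{k^2}f\Big(\frac{N^2s^2}D+20s^2LN\Big)\Big]\le Ck^2s\Big(\frac{kL^2}{\alpha N}+\frac{L^2}{\alpha s}\Big)\le\frac{k^2s}4.
\]
The expected number of their cells $(v,j)$ with $v\in W$ is at most $k^2s\cdot s/f=o(k^2s)$. Next, the standard bound $\sum_\xi|\widehat I(\xi)|\le CDL$ and \eqref{eq:fourier} give
\[
|(W-b)\cap I|\le s^2/D+CL\sqrt{sL}=o(s).
\]
So $o(k^2s)$ of their cells have $j\in I$.

For some $B$ and $U$, the union therefore has at least $k^2s/2>20kDL$ cells with $v\notin W$ and $j\notin I$. This contradicts Lemma~\ref{lem:empty}(ii). Hence $N<C_0kL^2/\alpha$, as required.
\end{proof}

We now turn to short gaps. For a key $\kappa=(a,b)$ and $1\le i<D$, let
\[
z_i=g_{a,b}^{-1}(g_{a,b}(0)-i)
\]
be the $i$-th predecessor of $0$. The $z_i$ are distinct and non-zero. The next lemma says that any few of them behave like independent samples, for all $2^D$ sets at once.

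\begin{lemma}\label{lem:restrict}
Let $\Gamma\subseteq\{1,\dots,D-1\}$ have size $r$, where $1\le r\le\sqrt L$, and put
\[
\mathcal E_\Gamma(\pi)=\max_{A\subseteq\Z_D}\Big|P_\kappa[z_i\in A\text{ for all }i\in\Gamma]-(|A|/D)^r\Big|.
\]
Then $\E_\pi\mathcal E_\Gamma\le CL^2D^{-1/(4r)}$.
\end{lemma}

\begin{proof}
The set $z=\{z_i:i\in\Gamma\}$ is computed by $2r+2$ queries to $\pi$ and $\pi^{-1}$:
\[
n_0=a,\quad m_0=\pi(a)+b,\quad m_i=\pi^{-1}(\pi(m_0)-i),\quad n_i=\pi^{-1}(m_i-b),\quad z_i=n_i-a.
\]
Let $Q=\{m_i,n_i:i\in\Gamma\cup\{0\}\}$ be the set of table positions read. Call the key \emph{clean} if $|Q|=2r+2$. If $\pi'$ agrees with $\pi$ on $Q$, all these quantities are the same for $\pi'$.

\textbf{1) One random key.} Let $\pi$ and $\kappa$ be uniform. Expose $\pi(a)$, then $\pi(m_0)$, then the $m_i$, and then the $n_i$. Call a query \emph{fresh} if earlier answers have not revealed its table entry. The answer to a fresh query is uniform among the unused possibilities.

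The query at $m_0$ fails to be fresh with probability $1/D$, since $b$ is uniform. Each later query is made at a shift of an earlier answer. If that answer was fresh, the shift hits a used value with probability $O(r/D)$. So all queries are fresh, and the key is clean, except with probability $O(r^2/D)$. When the queries for the $n_i$ are fresh, their answers are sampled without replacement from all but $r+2$ positions. Hence, uniformly in $A$,
\begin{align}\label{eq:annealed}
P_{\pi,\kappa}[\text{not clean}]=O(r^2/D),\qquad P_{\pi,\kappa}[\text{clean},\ z\subseteq A]=(|A|/D)^r+O(r^2/D).
\end{align}

\textbf{2) Two random keys.} Let $\kappa'$ be an independent key, and mark its quantities with primes. For fixed $\pi$, the pair $(b,m_i)$ is a bijective function of the key. So each $m_i$ and each $n_i$ is uniform, and
\begin{align}\label{eq:QQ}
\E|Q\cap Q'|\le(2r+2)^2/D.
\end{align}
We claim that
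\begin{align}\label{eq:double}
P_{\pi,\kappa,\kappa'}\big[\text{both clean},\ Q\cap Q'\ne\emptyset,\ z\cap z'\ne\emptyset\big]\le Cr^4L/D^2.
\end{align}

Let $\Delta(\pi)=\max_{u\ne0,\,j}|\{v:\pi(v+u)-\pi(v)=j\}|$, and let $h=\lceil L\rceil$. Among any $3h$ solutions $v$, some $h$ have disjoint pairs $\{v,v+u\}$. For given $u$ and $j$, this happens with probability at most $\binom Dh(D-2h)^{-h}\le(2e/h)^h\le D^{-4}$. Thus $\E\Delta=O(L)$.

Fix $j\in\Gamma$, and consider the part of the event in \eqref{eq:double} on which $z'_j\in z$. There are two cases.

\textbf{Case 2a) $n'_j\in Q$.} Given $\pi$ and $\kappa$, there are at most $(2r+2)r$ possible pairs $(n'_j,z'_j)$. Each determines $a'=n'_j-z'_j$. The shift $b'$ must then satisfy
\[
\pi(\pi(a')+b')-\pi(\pi(z'_j+a')+b')=j.
\]
Since $z'_j\ne0$, there are at most $\Delta(\pi)$ solutions. This case has probability $O(r^2L/D^2)$.

\textbf{Case 2b) $n'_j\notin Q$.} Expose all queries of both keys except the one that defines $n'_j$. No other query depends on it. In this case the positions already read by the two keys must intersect, which has probability $O(r^2/D)$ by \eqref{eq:QQ}. The remaining query must be fresh, because $n'_j\notin Q$ and $\kappa'$ is clean. A fresh answer lies in $z+a'$ with conditional probability $O(r/D)$. This case has probability $O(r^3/D^2)$.

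Summing over $j$ proves \eqref{eq:double}.

\textbf{3) Random restriction.} Let $S$ contain each element of $\Z_D$ independently with probability $\theta=D^{-1/r}$. For $T\subseteq S$ and $u\in\Z_D$, define
\[
w_\kappa=\theta^{-r}\one\{\kappa\text{ clean},\ z\subseteq S\},\qquad F_T(\pi)=\E_\kappa\big[w_\kappa\one\{z\subseteq T\}\big],\qquad\ell_u(\pi)=\E_\kappa\big[w_\kappa\one\{u\in Q\}\big].
\]
For every $A$ and $\pi$, we have $\E_SF_{A\cap S}(\pi)=P_\kappa[\text{clean},\ z\subseteq A]$. With \eqref{eq:annealed}, this gives
\begin{align}\label{eq:reduce}
\E_\pi\mathcal E_\Gamma\le O(r^2/D)+\E_S\E_\pi\max_{T\subseteq S}|F_T-\E_\pi F_T|.
\end{align}
The maximum is now over only $2^{|S|}$ sets.

Fix $S$, and let $\pi$ and $\pi'$ differ on $Z$. A key that avoids reading $Z$ under one table behaves identically under the other. Hence, for any $\Lambda>0$,
\[
|F_T(\pi)-F_T(\pi')|\le\sum_{u\in Z}\big(\ell_u(\pi)+\ell_u(\pi')\big)\le\Lambda|Z|+\eta(\pi)+\eta(\pi'),\qquad\eta\triangleq\frac1{2\Lambda}\sum_u\ell_u^2.
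\]
Here we used $\ell\le\Lambda/2+\ell^2/(2\Lambda)$. Since $\theta^{-r}=D$, equations \eqref{eq:QQ} and \eqref{eq:double} give
\[
V\triangleq\E_{S,\pi}\sum_u\ell_u^2=\E\Big[\one\{\text{both clean}\}\,\theta^{-|z\cap z'|}\,|Q\cap Q'|\Big]\le\frac{(2r+2)^2}D+D(2r+2)\frac{Cr^4L}{D^2}\le\frac{Cr^5L}D.
\]
By Lemma~\ref{lem:conc} and Jensen's inequality, the last term of \eqref{eq:reduce} is at most
\[
V/\Lambda+\Lambda\sqrt{8D(\theta D+1)}.
\]
As $\theta D\ge1$, the best $\Lambda$ makes this $O(\sqrt{r^5L}\;\theta^{1/4})=O(L^2D^{-1/(4r)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $a$, the family $\mathcal F_2(\pi)$ acts on $A$ as $\mathcal F_1(\pi)$ acts on $\pi(A+a)$. Theorem~\ref{thm:one}(i) holds for all sets, so averaging over $a$ gives the bound $CL^3\sqrt\alpha$.

Put $\gamma=L^{1/3}/100$ and $\epsilon=e^{-\gamma}$. It remains to bound the error by $\epsilon$. If $\alpha\le\epsilon^4$, this follows from $CL^3\epsilon^2\le\epsilon$. For the remaining sets, let
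\[
t=\lceil\epsilon^{-5}\rceil\le e^{6\gamma},\qquad R=\lceil9e^2\gamma\rceil\le70\gamma,
\]
and let $\mathcal E$ be the sum of $\mathcal E_\Gamma$ over all $\Gamma\subseteq\{1,\dots,t\}$ with $1\le|\Gamma|\le R$. By Lemma~\ref{lem:restrict},
\[
\E\mathcal E\le CL^2t^RD^{-1/(4R)}\le CL^2\exp\Big(420\gamma^2-\frac L{280\gamma}\Big)\le\exp(-0.3L^{2/3}).
\]
By Markov's inequality, $\mathcal E\le\epsilon^8$ except with probability $\exp(-L^{2/3}/4)$. Fix a table that satisfies this bound and the conclusions of Theorem~\ref{thm:one}(i) and Lemma~\ref{lem:tail2}. Such tables have probability at least $1-\exp(-L^{2/3}/5)$.

Let $A\ni0$ have $\alpha>\epsilon^4$. Write $G=G_{a,b}$ and $s_0=\lceil8\gamma/\alpha\rceil\le t$. The event $G>s$ says that none of $z_1,\dots,z_s$ lies in $A$. For $s\le s_0$, apply the Bonferroni inequalities of orders $R-1$ and $R$, both to this event and to $s$ independent trials. Since $s\alpha\le9\gamma$,
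\[
\big|P[G>s]-(1-\alpha)^s\big|\le\mathcal E+\binom sR\alpha^R\le\epsilon^8+(9e\gamma/R)^R\le2\epsilon^8.
\]
For $s>s_0$, both $P[G>s]$ and $(1-\alpha)^s$ are at most $3\epsilon^8$, by monotonicity. Therefore
\[
\alpha\sum_{s=0}^{t-1}P[G>s]=1-(1-\alpha)^t+O(t\epsilon^8)=1+O(\epsilon^3).
\]
For $s\ge t$, apply Lemma~\ref{lem:tail2} with $\min\{\lfloor s/2\rfloor,\lfloor D^{0.9}\rfloor\}$ in place of $s$. Its hypotheses hold for large $D$, and
\[
\alpha\sum_{s=t}^{D-1}P[G>s]\le CL^3\big(1/t+D^{-0.8}\big)=O(\epsilon^3).
\]
Thus $\alpha\,\E G=1+O(\epsilon^3)$, and the second error in \eqref{eq:gap} is at most $\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

\begin{proof}
Consider one digit, with key $(\varphi,a)$, and a set $B\ni x$ of size $n$. Let $B'$ consist of the elements of $B$ with the smallest digit, and put $Y=\one\{x\in B'\}/|B'|$. We claim that with probability at least $1-1/M$ over $\pi$,
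\begin{align}\label{eq:digit}
\E_{\varphi,a}Y=\frac{1+O(1/q)}n\qquad\text{for all }B\text{ and all }x\in B.
\end{align}

\textbf{1) $n>q^3$.} For every $\pi$, the digits are uniform and $5$-wise independent. Let $N$ count the elements of $B\setminus\{x\}$ with digit $0$, and let $\mu=(n-1)/q$. Given the digit of $x$, the variable $N$ has mean $\mu$, variance at most $\mu$, and fourth central moment at most $4\mu^2$. We have
\[
\frac1{1+N}=\frac1{1+\mu}-\frac{N-\mu}{(1+\mu)^2}+\frac{(N-\mu)^2}{(1+N)(1+\mu)^2},\qquad\frac{(N-\mu)^2}{1+N}\le\frac{2(N-\mu)^2}\mu+\frac{4(N-\mu)^4}{\mu^2}.
\]
The inequality follows by separating $N\ge\mu/2$ from $N<\mu/2$. So the event that $x$ has digit $0$ contributes
\[
\frac{1+O(1/\mu)}{q(1+\mu)}=\frac{1+O(q/n)}n
\]
to $\E Y$. On the complementary event, $Y>0$ requires $N=0$. This has probability at most $4/\mu^2=O(1/(qn))$.

\textbf{2) $n\le q^3$.} The function $\varphi$ is injective on $B$ except with probability $n^2/M=O(1/(qn))$. When it is injective, $\E_aY$ is a function of $\pi$ determined by the set $\varphi(B)$ and the marked point $\varphi(x)$. There are at most $M^n$ such functions. Each has mean $1/n$ by symmetry. Each is $(n/M)$-Lipschitz, since a table entry is read for $n$ of the $M$ shifts.

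Apply Lemma~\ref{lem:conc} on $\Z_M$ with $\eta=0$ and $\beta=M^{-2}$, and sum over $n$. With probability at least $1-1/M$, all these functions have relative deviation $O(n^{5/2}\sqrt{\ln M/M})=O(1/q)$. This proves \eqref{eq:digit}.

Now fix such a table, and let $x\in A$. Let $A_0=A$, and let $A_j$ consist of the elements of $A_{j-1}$ with the smallest $j$-th digit. The digits have independent keys, so \eqref{eq:digit} gives
\[
\E\frac{\one\{x\in A_m\}}{|A_m|}=\frac{(1+O(1/q))^m}{|A|}.
\]
The left side differs from $P[A_m=\{x\}]$ by at most the probability that another element shares all $m$ digits of $x$. That probability is at most $|A|q^{-m}\le1/(q|A|)$. The relative error is therefore $O(m/q)=O_\delta(D^{-\delta/18})$. The bounds on key length and evaluation cost follow from $m=O(1/\delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Br\`egman(1973)]{Bregman73} L.~M. Br\`egman. Some properties of nonnegative matrices and their permanents. \emph{Soviet Mathematics Doklady}, 14:945--949, 1973.

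\bibitem[Bri\"et and Gopi(2020)]{BG20} J.~Bri\"et and S.~Gopi. Gaussian width bounds with applications to arithmetic progressions in random settings. \emph{International Mathematics Research Notices}, 2020.

\bibitem[Broder(1997)]{Broder97} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, pages 21--29, 1997.

\bibitem[Broder et~al.(2000)]{BCFM} A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences}, 60:630--659, 2000.

\bibitem[Celis et~al.(2013)]{CRSW13} L.~E. Celis, O.~Reingold, G.~Segev, and U.~Wieder. Balls and bins: Smaller hash families and faster evaluation. \emph{SIAM Journal on Computing}, 42(3), 2013.

\bibitem[Chen et~al.(2014)]{CLLSS14} S.~Chen, R.~Lampe, J.~Lee, Y.~Seurin, and J.~Steinberger. Minimizing the two-round Even--Mansour cipher. In \emph{CRYPTO}, 2014.

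\bibitem[Chen et~al.(2025)]{CHL25} X.~Chen, S.~Huang, and X.~Li. Explicit min-wise hash families with optimal size. arXiv preprint, 2025.

\bibitem[Chen et~al.(2026)]{CHLW26} X.~Chen, S.~Huang, X.~Li, and H.~Wang. Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.

\bibitem[Coretti et~al.(2018)]{CDG18} S.~Coretti, Y.~Dodis, and S.~Guo. Non-uniform bounds in the random-permutation, ideal-cipher, and generic-group models. In \emph{CRYPTO}, 2018.

\bibitem[Dahlgaard and Thorup(2014)]{DT14} S.~Dahlgaard and M.~Thorup. Approximately minwise independence with twisted tabulation. In \emph{SWAT}, 2014.

\bibitem[Even and Mansour(1997)]{EM97} S.~Even and Y.~Mansour. A construction of a cipher from a single pseudorandom permutation. \emph{Journal of Cryptology}, 10(3), 1997.

\bibitem[Gopalan and Yehudayoff(2020)]{GY20} P.~Gopalan and A.~Yehudayoff. Concentration for limited independence via inequalities for the elementary symmetric polynomials. \emph{Theory of Computing}, 16, 2020.

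\bibitem[Hoeffding(1963)]{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Indyk(2001)]{Indyk01} P.~Indyk. A small approximately min-wise independent family of hash functions. \emph{Journal of Algorithms}, 38(1):84--90, 2001.

\bibitem[Kang et~al.(2026)]{KHW26} K.~Kang, A.~Hood, and B.~H.~W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

\bibitem[Katz and Trevisan(2000)]{KT00} J.~Katz and L.~Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.

\bibitem[Li and Li(2021a)]{LL21a} X.~Li and P.~Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021.

\bibitem[Li and Li(2021b)]{LL21b} X.~Li and P.~Li. C-MinHash: Practically reducing two permutations to just one. arXiv:2109.04595, 2021.

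\bibitem[Li and Li(2021c)]{LL21c} X.~Li and P.~Li. C-OPH: Improving the accuracy of one permutation hashing (OPH) with circulant permutations. arXiv:2111.09544, 2021.

\bibitem[Maurey(1979)]{Maurey79} B.~Maurey. Construction de suites sym\'etriques. \emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris}, 288, 1979.

\bibitem[Nisan and Wigderson(1994)]{NW94} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49(2):149--167, 1994.

\bibitem[P\u{a}tra\c{s}cu and Thorup(2016)]{PT16} M.~P\u{a}tra\c{s}cu and M.~Thorup. On the $k$-independence required by linear probing and minwise independence. \emph{ACM Transactions on Algorithms}, 12(1), 2016.

\bibitem[Saks et~al.(2000)]{SSZZ00} M.~Saks, A.~Srinivasan, S.~Zhou, and D.~Zuckerman. Low discrepancy sets yield approximate min-wise independent permutation families. \emph{Information Processing Letters}, 73:29--32, 2000.

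\bibitem[Wang(2026)]{Wang26} H.~Wang. Limited independence suffices for large-$k$ min-wise hashing. arXiv:2607.10255, 2026.

\end{thebibliography}

\end{document}
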